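# The Variance Cost of Increasing the Order in Averaged Singular Integral Estimation

Claude

*Autonomous unpublished manuscript*

The averaged singular integral estimator of order $r$ combines $r$ kernel density estimators with alternating binomial weights. For every kernel in $L_p(\mathbb R^d)$, $1\le p<\infty$, we find the exact exponential growth rate in $r$, as an upper limit, of the norm of the combined kernel. It is an explicit function $\rho\in[1,2]$ of the angle in which the kernel is analytic under dilations. For nonnegative square integrable kernels with bounded support ($\rho=2$) and for the Gaussian kernel ($\rho\approx1.069$), we deduce that the mean integrated squared error at very smooth densities, minimized over the order and the bandwidth matrix, is $n^{-1}\exp\{(2+o(1))\sqrt{d\log\rho\,\log n}\}$.

*AMS 2020 subject classification:* 62G07, 62G20, 41A35.

*Key words and phrases:* averaged singular integral estimators; choice of kernel order; generalized jackknife; dilation analyticity; Mellin transform.

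## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$, and let $K$ be a real integrable function with integral one. For a number $b>0$ and a symmetric positive definite matrix $H$, write $K_b(u)=b^{-d}K(u/b)$ and $K_H(u)=K(H^{-1}u)/\det H$. In its kernel version, the *averaged singular integral* (*ASI*) estimator of Delgado and Vidal-Sanz (2002) is

$$\hat f^{\,r}_{n,H}(x)=\frac1n\sum_{i=1}^n (A_rK)_H(X_i-x),\qquad A_rK=\sum_{k=1}^r\phi_k^rK_k,\qquad \phi_k^r=(-1)^{k-1}\binom rk .$$

They show that its bias is $O(\|H\|^r)$ when $f$ has $r$ derivatives in $L_p$ and $K$ has $r$ absolute moments. The same combination is used in adaptive estimation; see Kerkyacharian *et al.* (2001) and Goldenshluger and Lepski (2014). In these works the order is fixed.

Since no equations have to be solved, the order can be raised at will, and one may ask how much can be gained in this way. The answer depends on the variance, whose leading term is $\|A_rK\|_2^2/(n\det H)$. The triangle inequality gives $\|A_rK\|_p\le2^r\|K\|_p$, but this ignores all cancellation. We prove that every nonzero $K\in L_p$, $1\le p<\infty$, satisfies

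$$\limsup_{r\to\infty}\|A_rK\|_p^{1/r}=\rho(\theta_p(K)).\tag{1}$$

Here $\theta_p(K)$ is the half-angle of the largest sector to which $b\mapsto K_b\in L_p$ extends analytically, and

$$\rho(\theta)=\sup_{y>0}\big|1-e^{-y(\sin\theta+i\cos\theta)}\big|\quad(0\le\theta\le\pi/2),\qquad \rho(\theta)=1\quad(\theta>\pi/2).$$

We then minimize the mean integrated squared error (MISE) over $r$ and $H$. Take a nonnegative square integrable kernel with bounded support, or the Gaussian kernel, and a very smooth density such as the normal. The minimum is

$$n^{-1}\exp\Big\{(2+o(1))\sqrt{d\,\log\rho(\theta_2(K))\,\log n}\Big\},\tag{2}$$

and no square integrable density admits a smaller constant in the exponent. For these kernels, the loss with respect to $n^{-1}$ therefore exceeds every power of $\log n$. By contrast, at the univariate normal density a superkernel attains $O(n^{-1}\sqrt{\log n})$ (see Chacón *et al.*, 2007, Theorem 5), and we show that the *ASI* estimator with the Laplace kernel loses only logarithmic factors.

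The choice of order has been studied for other kernel families by Hall and Marron (1988), Marron and Wand (1992) and Hansen (2005). Closest to our question is Ascoli (2018), who optimizes the order of a generalized jackknife (Schucany and Sommers, 1977) of Gaussian estimators and arrives at the rate $n^{-1}\sqrt{\log n}$ for $d=1$. The weights there are different, and the dependence of the variance on the order is not taken into account.

Our method rests on the sums $D_r(s)=\sum_{k=1}^r\phi_k^rk^{-s}$. Their behavior for fixed $s$ is classical (Flajolet and Sedgewick, 1995). Their link with the maximum of $r$ exponential variables is also known. It is used in recent work on Whitney constants, where $\operatorname{Im}s$ has roughly logarithmic size in $r$; see Tsvetkov (2026) and the references there. We need $\operatorname{Im}s$ proportional to $r$. The principle that $r$th differences exponentially smaller than $2^r$ force analyticity appears in Beurling (1970), and analyticity under dilations is borrowed from Aguilar and Combes (1971). To our knowledge, (1) and (2) are new.

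Section 2 proves (1), and Section 3 proves (2). Particular kernels are compared in Section 4.

## 2. NORM BOUNDS FOR THE AVERAGED KERNEL

Fix $1\le p<\infty$ and put $a=d(1-1/p)$, so that $\|G_b\|_p=b^{-a}\|G\|_p$. Functions in $L_p=L_p(\mathbb R^d)$ may be complex valued and need not integrate to one. The letters $c$ and $C$ denote positive constants that may change between formulas.

The operators

$$U_vG(u)=e^{-dv/p}G(e^{-v}u),\qquad v\in\mathbb R,$$

form a strongly continuous group of isometries of $L_p$. Define $\theta_p(K)\in[0,\infty]$ as the supremum of the $\theta>0$ for which $v\mapsto U_vK$ extends to a holomorphic $L_p$-valued function on $|\operatorname{Im}v|<\theta$. If there is no such $\theta$, put $\theta_p(K)=0$.

Let $Z_r$ be the maximum of $r$ independent standard exponential variables. Its density is

$$q_r(x)=re^{-x}(1-e^{-x})^{r-1}=\sum_{k=1}^r\phi_k^r\,ke^{-kx}.$$

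The operator $LG=\int_0^\infty G_{1/x}\,e^{-x}dx$ has norm at most $\Gamma(1+a)$ and commutes with dilations. Substituting $x=ky$ in the $k$th term gives

$$LA_rG=A_rLG=E\,G_{1/Z_r}.\tag{3}$$

This identity determines the slowest possible growth of $\|A_rK\|_p$. Part (ii) below is a variant of Phragmén's classical inversion formula for the Laplace transform.

**PROPOSITION 1.** *Let $K\in L_p$.*

(i) $\liminf_{r\to\infty}(\log r)^{-a}\|A_rK\|_p\ge\|K\|_p/\Gamma(1+a)$.

(ii) *If $K=LW$ with $W\in L_p$, then $(A_rK)_{\log r}\to W$ in $L_p$. In particular, $(\log r)^{-a}\|A_rK\|_p\to\|W\|_p$.*

(iii) *If $p>1$ and there is no such $W$, then $(\log r)^{-a}\|A_rK\|_p\to\infty$.*

*Proof.* We have $Z_r/\log r\to1$ in probability. Since $P(Z_r>\log r+x)\le e^{-x}$, the variables $(Z_r/\log r)^a$, $r\ge2$, are uniformly integrable. Hence $E\|G_{\log r/Z_r}-G\|_p\to0$, and (3) gives

$$(LA_rG)_{\log r}\to G\qquad\text{for every }G\in L_p.$$

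Taking $G=K$ yields (i), and taking $G=W$ yields (ii). If the conclusion of (iii) fails, a subsequence of $(A_rK)_{\log r}$ converges weakly to some $W\in L_p$. Applying $L$ gives $LW=K$. ∎

The exponential regime requires two lemmas. Write $\alpha=\pi/2-\theta$, so that $\rho(\theta)$ is the supremum of $|1-e^{-z}|$ on the ray $\arg z=\alpha$.

**LEMMA 1.** *On $[0,\pi/2]$, the function $\rho$ decreases continuously and strictly from $2$ to $1$. For $0<\theta<\pi/2$, the supremum is attained at a unique point $z_\theta$, and as $w\to0$,*

$$\log\frac{1-\exp(-z_\theta e^w)}{1-\exp(-z_\theta)}=-i\nu(\theta)w-\tfrac12\kappa(\theta)w^2+O(|w|^3),\tag{4}$$

*where $\nu(\theta)>0$ and $\operatorname{Re}\kappa(\theta)>0$. The functions $z_\theta$, $\nu$ and $\kappa$ are continuous, and $\nu$ is not constant on any interval.*

*Proof.* Let $0<\theta<\pi/2$ and $b=\tan\theta$. The ray consists of the points $z=x(b+i)$, $x>0$, and

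$$\Phi(x):=|1-e^{-z}|^2=1-2e^{-bx}\cos x+e^{-2bx}.$$

Differentiation gives $\Phi'(x)=2e^{-2bx}\Psi(x)$, where

$$\Psi(x)=e^{bx}(b\cos x+\sin x)-b,\qquad\Psi'(x)=(1+b^2)e^{bx}\cos x.$$

Since $\Psi(0)=0$ and $\Psi(\pi)<0$, the function $\Phi$ has a unique maximizer $x_\theta$ on $[0,\pi]$. It lies in $(\pi/2,\pi)$ and satisfies $\Phi''(x_\theta)<0$. For $x\ge\pi$ we have $\Phi(x)\le(1+e^{-b\pi})^2=\Phi(\pi)$, so this maximum is global. The implicit function theorem gives continuity in $\theta$.

The linear coefficient in (4) is $z_\theta/(e^{z_\theta}-1)$. Its real part vanishes because $\Phi'(x_\theta)=0$. Its imaginary part has the sign of

$$e^{bx_\theta}\cos x_\theta-1-be^{bx_\theta}\sin x_\theta<0.$$

Thus $\nu>0$, and $\Phi''(x_\theta)<0$ gives $\operatorname{Re}\kappa>0$. If $\nu$ were constant on an interval, the nonconstant analytic function $z/(e^z-1)$ would be constant on an arc, which is impossible.

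Finally, $\rho(\theta)^2=\max_{\pi/2\le x\le\pi}\Phi(x)$, also for $b=0$. This maximum is continuous and strictly decreasing in $b$. It equals $4$ at $b=0$ and tends to $1$ as $b\to\infty$. ∎

**LEMMA 2.** (i) *For each $\theta\in(0,\pi/2)$ there is a $C$ such that, for all $r\ge1$ and $\tau\in\mathbb R$,*

$$|D_r(a+i\tau)|+|D_r'(a+i\tau)|\le Cr\rho(\theta)^re^{\theta|\tau|}.$$

(ii) *Let $J\subset(0,\pi/2)$ be compact and let $M\ge0$. There are $c$ and $r_0$ such that*

$$|D_r(a+i\tau)|\ge c\,r^{-a}\rho(\theta)^re^{\theta|\tau|}$$

*whenever $r\ge r_0$, $\theta\in J$ and $\big||\tau|-\nu(\theta)r\big|\le M$.*

*Proof.* By conjugation, we may assume that $\tau=\operatorname{Im}s\ge0$. For $\operatorname{Re}s>-1$, termwise integration and a rotation of the contour give

$$\Gamma(1+s)D_r(s)=\int_0^\infty x^sq_r(x)\,dx=e^{i\alpha(1+s)}\int_0^\infty y^sq_r(ye^{i\alpha})\,dy.\tag{5}$$

On the ray, $|q_r(ye^{i\alpha})|\le r\rho(\theta)^{r-1}e^{-y\sin\theta}$. If $|\operatorname{Re}s-a|\le1/2$, Stirling's formula gives $|\Gamma(1+s)|\ge ce^{-\pi\tau/2}$. Hence $|D_r(s)|\le Cr\rho(\theta)^re^{\theta|\operatorname{Im}s|}$ throughout this strip, and Cauchy's estimate completes the proof of (i).

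For (ii), take $s=a+i\tau$ and substitute $y=|z_\theta|e^w$. The right side of (5) becomes $rz_\theta^{1+s}(1-e^{-z_\theta})^{r-1}I$, where

$$I=\int_{\mathbb R}e^{(1+a+i\xi)w}\exp(-z_\theta e^w)\,Q(w)^{r-1}dw,\qquad Q(w)=e^{i\nu(\theta)w}\,\frac{1-\exp(-z_\theta e^w)}{1-\exp(-z_\theta)},$$

and $\xi=\tau-(r-1)\nu(\theta)$ is bounded. The estimates that follow are uniform in $\theta\in J$ and in $\xi$.

We have $|Q(w)|<1$ for $w\ne0$, and $|Q|$ tends to $0$ at $-\infty$ and to $1/\rho(\theta)<1$ at $+\infty$. The factor multiplying $Q^{r-1}$ is integrable. Thus, for any fixed $\delta>0$, the range $|w|\ge\delta$ contributes an exponentially small amount to $I$.

For small $\delta$, (4) gives $Q(w)=\exp(-\kappa w^2/2+O(|w|^3))$ and $|Q(w)|\le e^{-cw^2}$ on $|w|\le\delta$. Rescaling $w$ by $\sqrt r$ and using dominated convergence, we obtain

$$\sqrt r\,I=e^{-z_\theta}\sqrt{2\pi/\kappa(\theta)}+o(1).$$

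Since $|z_\theta^{1+s}|=|z_\theta|^{1+a}e^{-\alpha\tau}$ and $|\Gamma(1+s)|\le Cr^{a+1/2}e^{-\pi\tau/2}$, part (ii) follows. ∎

We can now determine the growth rate for an arbitrary kernel.

**THEOREM 1.** *For $1\le p<\infty$ and every nonzero $K\in L_p(\mathbb R^d)$,*

$$\limsup_{r\to\infty}\|A_rK\|_p^{1/r}=\rho(\theta_p(K)).$$

*In particular, $\|A_rK\|_p=e^{o(r)}$ if and only if $\theta_p(K)\ge\pi/2$.*

*Proof.* If $m(\tau)=\int e^{-i\tau v}\mu(dv)$ for a finite complex measure $\mu$, put $T[m]=\int U_v\,\mu(dv)$. Then $T[m_1m_2]=T[m_1]T[m_2]$. If $m,m'\in L_2(\mathbb R)$, Plancherel's theorem and the Cauchy–Schwarz inequality show that $m$ has this form and that

$$\|T[m]\|\le C(\|m\|_2+\|m'\|_2).\tag{6}$$

Since $K_k=k^{-a}U_{\log k}K$, we have $A_r=T[m_r]$ with $m_r(\tau)=D_r(a+i\tau)$.

*Upper bound.* If $\theta_p(K)=0$, use $\|A_rK\|_p\le2^r\|K\|_p$. Otherwise, take $0<\theta<\theta'<\min\{\theta_p(K),\pi/2\}$, and let $F$ be the holomorphic extension of $v\mapsto U_vK$. By uniqueness, $F(v+w)=U_wF(v)$ for real $w$, so $F$ is bounded on $|\operatorname{Im}v|\le\theta'$. Poisson's formula for this strip gives

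$$K=\int_{\mathbb R}\frac{F(v+i\theta')+F(v-i\theta')}{4\theta'\cosh(\pi v/2\theta')}\,dv=T\Big[\frac1{2\cosh\theta'\tau}\Big]\big(F(i\theta')+F(-i\theta')\big).$$

Apply (6) to $m_r(\tau)/(2\cosh\theta'\tau)$. Lemma 2(i) yields $\|A_rK\|_p\le Cr\rho(\theta)^r$. Now let $\theta$ increase to $\min\{\theta_p(K),\pi/2\}$.

*Lower bound.* If $\theta_p(K)\ge\pi/2$, use Proposition 1(i). Otherwise, suppose that the upper limit is smaller than $\rho(\theta_p(K))$. By continuity of $\rho$, there are $\theta\in(\theta_p(K),\pi/2)$ and $R<\rho(\theta)$ such that $\|A_rK\|_p\le CR^r$ for all $r$.

Choose a smooth $\chi$ with compact support in $(-1,1)$ whose translates $\chi_j=\chi(\cdot-j)$, $j\in\mathbb Z$, sum to one. For large $|j|$, let $r=\lfloor|j|/\nu(\theta)\rfloor$. By both parts of Lemma 2, the function $\chi_j/m_r$ and its derivative are bounded by $Cr^{2a+1}\rho(\theta)^{-r}e^{-\theta|j|}$. Hence, by (6),

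$$\|T[\chi_j]K\|_p=\|T[\chi_j/m_r]A_rK\|_p\le Ce^{-\theta|j|}.$$

The function

$$F_j(v)=T\big[e^{-i\tau v}(\chi_{j-1}+\chi_j+\chi_{j+1})\big]\,T[\chi_j]K$$

is entire, and (6) gives $\|F_j(v)\|_p\le C(1+|v|)e^{(|j|+2)|\operatorname{Im}v|-\theta|j|}$. Therefore $\sum_jF_j$ is holomorphic on $|\operatorname{Im}v|<\theta$. For real $v$ it equals $U_vK^*$, where $K^*=\sum_jT[\chi_j]K$.

For every $\varepsilon>0$ we have $T[\chi(\varepsilon\,\cdot)](K^*-K)=0$. Because $\chi(0)=1$, these operators converge strongly to the identity as $\varepsilon\to0$. Thus $K^*=K$, which gives $\theta_p(K)\ge\theta$, a contradiction. ∎

For a fixed order, Delgado and Vidal-Sanz (2002, Corollary 1) obtain asymptotic unbiasedness at every density. When the order grows, this property may be lost, or it may hold without shrinking the bandwidth at all.

**COROLLARY 1.** *Let $K\in L_1$ and $\int K=1$.*

(i) *If $\theta_1(K)<\pi/2$, then for every sequence $\{H_r\}$ there is a density $f$ such that $\sup_r\|E\hat f^{\,r}_{n,H_r}-f\|_1=\infty$.*

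(ii) *If $K=LW$ with $W\in L_1$, then $\|E\hat f^{\,r}_{n,H}-f\|_p\to0$ as $r\to\infty$, for every fixed $H$ and every density $f\in L_p$.*

*Proof.* The convolution operator $f\mapsto E\hat f^{\,r}_{n,H_r}$ has norm $\|A_rK\|_1$ on $L_1$, and densities span $L_1$. So (i) follows from Theorem 1 and the Banach–Steinhaus theorem. In (ii), Proposition 1 gives $\|A_rK-W_{1/\log r}\|_1\to0$. Since $\int W=1$, the functions $W_{1/\log r}$ form an approximate identity. ∎

**EXAMPLE 1.** If $K\neq0$ has bounded support, then $\theta_p(K)=0$. Indeed, let $g$ be bounded, with compact support not containing the origin. The function $v\mapsto\int g\,U_vK$ vanishes for all sufficiently negative $v$. If it were analytic for every such $g$, we would have $K=0$.

If $K(u)\propto\exp(-\|u\|^\gamma)$ with $\gamma>0$, then $\theta_p(K)=\pi/(2\gamma)$. Indeed, $U_vK(u)\propto\exp(-dv/p-e^{-\gamma v}\|u\|^\gamma)$ is holomorphic in $L_p$ for $|\operatorname{Im}v|<\pi/(2\gamma)$, and its norm tends to infinity at the boundary.

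## 3. RATES OF CONVERGENCE

From now on $p=2$. We write $\mathcal FG(t)=\int e^{it\cdot u}G(u)\,du$ and

$$\rho_*(K)=\liminf_{r\to\infty}\|A_rK\|_2^{1/r}.$$

For the usual kernels, no subsequence of orders escapes the growth in Theorem 1.

**PROPOSITION 2.** *Let $K\in L_2$ be nonzero. Then $\rho_*(K)=\rho(\theta_2(K))$ in each of the following cases:*

(a) *$K$ or $\mathcal FK$ has bounded support, in which case $\rho_*(K)=2$;*

(b) *$K(u)\propto\exp(-\|u\|^\gamma)$ with $\gamma>0$;*

(c) *$\theta_2(K)\ge\pi/2$.*

*Proof.* By Theorem 1, only lower bounds are needed. Proposition 1(i) settles (c), and hence (b) for $\gamma\le1$.

For $w\in\mathbb R$ and $\omega$ on the unit sphere, put $k(w,\omega)=e^{dw/2}K(e^w\omega)$. The map $K\mapsto k$ is an $L_2$ isometry that turns $U_v$ into translation in $w$. Let $\tilde k(\tau,\omega)=\int e^{-i\tau w}k(w,\omega)\,dw$ and $\sigma(\tau)=(2\pi)^{-1}\int|\tilde k(\tau,\omega)|^2d\omega$. Then

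$$\langle U_vK,K\rangle=\int e^{-i\tau v}\sigma(\tau)\,d\tau,\qquad\|A_rK\|_2^2=\int|D_r(d/2+i\tau)|^2\sigma(\tau)\,d\tau.\tag{7}$$

Suppose that, for some $\theta_0\in[0,\pi/2)$,

$$\int_{c_1r}^{c_2r}e^{2\theta_0\tau}\sigma(\tau)\,d\tau\ge e^{-o(r)}\qquad\text{whenever }0<c_1<c_2.\tag{8}$$

Take $J=[\theta_0+\varepsilon,\theta_0+2\varepsilon]$ with $\varepsilon$ small. By Lemma 1, $\nu(J)$ is a nondegenerate interval $[c_1,c_2]$. For large $r$ and all $\tau\in[c_1r,c_2r]$, Lemma 2(ii) gives

$$|D_r(d/2+i\tau)|\ge cr^{-d/2}\rho(\theta_0+2\varepsilon)^re^{\theta_0\tau}.$$

Using (7) and (8), and letting $\varepsilon\to0$, we obtain $\rho_*(K)\ge\rho(\theta_0)$.

In case (b) with $\gamma>1$, the function $\tilde k$ is proportional to $\Gamma((d/2-i\tau)/\gamma)$. Stirling's formula gives (8) with $\theta_0=\pi/(2\gamma)$.

If $K$ has bounded support, choose a function $Y$ of unit $L_2$ norm on the sphere such that $k_Y(w)=\int k(w,\omega)Y(\omega)\,d\omega$ is nonzero in $L_2(\mathbb R)$. This function vanishes on a half-line. The Fourier transform $\tilde k_Y$ of any such function satisfies $\int|\log|\tilde k_Y||\,(1+\tau^2)^{-1}d\tau<\infty$ (Paley and Wiener, 1934, Theorem XII). Since $2\pi\sigma\ge|\tilde k_Y|^2$, the negative part of $\log\sigma$ satisfies

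$$\int\frac{\log^-\sigma(\tau)}{1+\tau^2}\,d\tau<\infty.$$

The same holds if $\mathcal FK$ has bounded support. Indeed, $\mathcal FU_v=U_{-v}\mathcal F$, so by (7), passing from $K$ to $\mathcal FK$ only reflects $\sigma$ and multiplies it by a constant. In both cases the average of $\log^-\sigma$ over $[c_1r,c_2r]$ is $o(r)$. Jensen's inequality gives (8) with $\theta_0=0$. ∎

Let $\varphi=\mathcal Ff$ and $\zeta_r=\int\|u\|^r|K(u)|\,du$. We use the following conditions, as $r\to\infty$.

**(K)** $K$ is a probability density in $L_2$, and $\zeta_r\le e^{o(r^2)}$.

**(F)** $\int\|t\|^{2r}|\varphi(t)|^2dt\le e^{o(r^2)}$.

Condition (K) holds for the square integrable densities in Example 1. Condition (F) holds whenever $|\varphi(t)|\le C\exp(-c\|t\|^\gamma)$ for some $\gamma>0$.

Put

$$\psi_r(t)=1-\mathcal F(A_rK)(t)=\int(1-e^{it\cdot u})^rK(u)\,du,$$

$$B=(2\pi)^{-d}\int|\psi_r(Ht)|^2|\varphi(t)|^2dt,\qquad N=\frac{\|A_rK\|_2^2}{\det H}.$$

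For $f\in L_2$, the integrated squared bias is $B$, and the MISE is

$$R_n(r,H)=E\|\hat f^{\,r}_{n,H}-f\|_2^2=B+\frac1n\big(N-\|E\hat f^{\,r}_{n,H}\|_2^2\big).\tag{9}$$

The next lemma gives a lower bound for the bias that is explicit in the order.

**LEMMA 3.** *Assume* (K). *Let $\beta>0$ be the square root of the smallest eigenvalue of $\int uu'K(u)\,du$, and let $m=2\lceil r/2\rceil$. Then*

$$|\psi_r(t)|\ge\tfrac14(\beta\|t\|)^m\qquad\text{for }\|t\|\le\delta_r:=\frac{\beta}{2r^{3/2}\zeta_{2m}^{1/m}},$$

*and $\log\delta_r=o(r)$.*

*Proof.* If $S$ is a sum of $r$ independent uniform variables on $[0,1]$, then $i^r(1-e^{ix})^r=x^rEe^{ixS}$. For even $r$, the real part is at least $x^r-r^2x^{r+2}/2$. For odd $r$, the imaginary part is at least $rx^{r+1}/2-r^3x^{r+3}/6$. Each bound is at least $x^m/2-r^3x^{m+2}$. Thus, for $t\ne0$ and $\mu_j=\int|t\cdot u/\|t\||^jK(u)\,du$,

$$|\psi_r(t)|\ge\|t\|^m\mu_m\Big(\frac12-r^3\|t\|^2\frac{\mu_{m+2}}{\mu_m}\Big).$$

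Jensen's inequality gives $\mu_m\ge\beta^m$. By log-convexity of moments,

$$\mu_{m+2}/\mu_m\le(\mu_{2m}/\mu_m)^{2/m}\le\zeta_{2m}^{2/m}/\beta^2.$$

This proves the inequality. The last assertion follows from $\beta^{2m}\le\zeta_{2m}\le e^{o(m^2)}$. ∎

Let $R_n^*=\inf_{r,H}R_n(r,H)$, where the infimum is over all orders and all symmetric positive definite matrices.

**THEOREM 2.** *Assume* (K). *For every density $f\in L_2$,*

$$\liminf_{n\to\infty}\frac{\log(nR_n^*)}{\sqrt{\log n}}\ge2\sqrt{d\log\rho_*(K)}.\tag{10}$$

*If $f$ also satisfies* (F), *then equality holds in* (10), *and*

$$\limsup_{n\to\infty}\frac{\log(nR_n^*)}{\sqrt{\log n}}\le2\sqrt{d\log\rho(\theta_2(K))}.\tag{11}$$

*Proof.* Write $\ell=\sqrt{\log n}$.

*Upper bounds.* Take $H=hI$. Since $|\psi_r(t)|\le\zeta_r\|t\|^r$, conditions (K) and (F) give $B\le h^{2r}e^{2r^2\varepsilon_r}$ for some $\varepsilon_r\to0$. With $h=n^{-1/(2r)}e^{-r\varepsilon_r}$, (9) yields

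$$nR_n^*\le1+\|A_rK\|_2^2\exp\Big(\frac{d\ell^2}{2r}+dr\varepsilon_r\Big).$$

Fix $\lambda>0$ and take $r=\lceil\lambda\ell\rceil$. By Theorem 1, the left side of (11) is at most $2\lambda\log\rho(\theta_2(K))+d/(2\lambda)$. The infimum over $\lambda$ gives (11). For the reverse inequality in (10), argue in the same way with orders $r_j$ along which $\rho_*(K)$ is attained, and with $n_j=\lceil\exp(r_j^2/\lambda^2)\rceil$.

*Reduction of the lower bound.* Let $G=(A_rK)_H$ and $g=\mathcal FG$. By Plancherel's theorem,

$$(2\pi)^dnR_n(r,H)=\int n|\varphi|^2|1-g|^2+(1-|\varphi|^2)|g|^2\ge\int|\varphi|^2(1-|\varphi|^2)>0.\tag{12}$$

This proves (10) when $\rho_*(K)=1$, so assume $\rho_*(K)>1$. It suffices to consider $r=r_n$ and $H=H_n$, along a subsequence of sample sizes, such that $nR_n(r,H)\le e^{C\ell}$. Since $\|E\hat f^{\,r}_{n,H}\|_2^2\le2B+2\|f\|_2^2$, relations (9) and (12) give, for $n\ge4$,

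$$nB+N\le CnR_n(r,H)\le e^{C\ell}.\tag{13}$$

Let $h$ be the largest eigenvalue of $H$, with unit eigenvector $\omega$. Fix $\eta>0$ such that $|\varphi(t)|\ge1/2$ for $\|t\|\le\eta$. For $\delta>0$, the set

$$\Omega(\delta)=\{t:\|t\|\le\delta,\ |t\cdot\omega|\ge\delta/2\}$$

has volume $c\delta^d$, and on it $h\delta/2\le\|Ht\|\le h\delta$.

*Large orders and bandwidths are excluded.* By (3),

$$\bar g(t):=\int_0^\infty g(t/x)e^{-x}dx=E\,\mathcal FK(Ht/Z_r).$$

Since $EZ_r\le1+\log r$, the Riemann–Lebesgue lemma and Markov's inequality give a constant $C_1$ such that

$$|\bar g(t)|\le1/2\qquad\text{whenever }\|Ht\|\ge C_1(1+\log r).\tag{14}$$

Let $\|\cdot\|_{(\delta)}$ denote the $L_2$ norm on the centered ball of radius $\delta$. For $\varepsilon>0$, Minkowski's inequality gives

$$\|1-\bar g\|_{(\varepsilon\eta)}\le\int_0^\infty x^{d/2}\|1-g\|_{(\varepsilon\eta/x)}\,e^{-x}dx\le C\varepsilon^{1+d/2}(1+\sqrt N)+C\sqrt B.\tag{15}$$

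Here we used $\|g\|_2=(2\pi)^{d/2}\sqrt N$ for $x\le\varepsilon$, and $\|1-g\|_{(\eta)}\le C\sqrt B$ for $x>\varepsilon$.

Take $\varepsilon=\varepsilon_0/(1+\sqrt N)$ with $\varepsilon_0$ fixed. By (13), the right side of (15) is at most $(C\varepsilon_0+o(1))\varepsilon^{d/2}$. If $h\varepsilon\eta/2\ge C_1(1+\log r)$, then (14) applies on $\Omega(\varepsilon\eta)$, and the left side is at least $c\varepsilon^{d/2}$. This is impossible when $\varepsilon_0$ is small and $n$ is large. Hence $h\le e^{C\ell}(1+\log r)$, and

$$\|A_rK\|_2^2\le Nh^d\le e^{C\ell}(1+\log r)^d.$$

Because $\rho_*(K)>1$, it follows that

$$r\le C\ell,\qquad\log h\le C\ell.\tag{16}$$

*Balance of bias and variance.* Put $s=\min\{h\eta,\delta_r\}$. Integrating over $\Omega(s/h)$ and using Lemma 3, we get

$$B\ge c\,(s/h)^d(\beta s/2)^{2m}.$$

Together with (13) and (16), this gives

$$(2m+d)\log(1/s)\ge\ell^2-C\ell.$$

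In particular, $\log(1/s)\ge c\ell$. On the other hand, $\log\delta_r=o(\ell)$ by Lemma 3 and (16). Therefore $s=h\eta$ for large $n$, and

$$\log N\ge2\log\|A_rK\|_2+d\log\frac1h\ge2\log\|A_rK\|_2+\frac{d(\ell^2-C\ell)}{2m+d}-C.$$

The norms $\|A_rK\|_2$ are positive, since $\int A_rK=1$, and they tend to infinity. Thus (13) forces $r\ge c\ell$, and $\lambda_n=r/\ell$ stays in a compact subset of $(0,\infty)$. The first inequality in (13) now yields

$$\frac{\log(nR_n(r,H))}{\ell}\ge2\lambda_n\log\rho_*(K)+\frac d{2\lambda_n}-o(1).\tag{17}$$

The right side is at least $2\sqrt{d\log\rho_*(K)}-o(1)$, which proves (10). ∎

**COROLLARY 2.** *Assume* (K) *and* (F), *let $K$ be as in Proposition 2, and put $\rho=\rho(\theta_2(K))$. Then*

$$R_n^*=n^{-1}\exp\Big\{\big(2\sqrt{d\log\rho}+o(1)\big)\sqrt{\log n}\Big\}.$$

*If $\rho>1$, every sequence $(r_n,H_n)$ whose MISE has this form satisfies*

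$$r_n\sim\frac12\sqrt{\frac{d\log n}{\log\rho}}.$$

*Proof.* The first assertion follows from Proposition 2 and Theorem 2. The second follows from (17), because $2\lambda\log\rho+d/(2\lambda)$ has the unique minimizer $\lambda=\frac12\sqrt{d/\log\rho}$. ∎

## 4. EXAMPLES AND DISCUSSION

Table I lists the constants of Corollary 2. The values of $\rho$ come from the equation $\Psi(x)=0$ in the proof of Lemma 1. For the Gaussian kernel, this equation is $\cos x+\sin x=e^{-x}$, and the relevant root is $x\approx2.284$.

**TABLE I**

*Growth Rate, Smallest MISE and Best Order for $d=1$ under Condition* (F)

| Kernel | $\theta_2(K)$ | $\rho$ | $\lim\dfrac{\log(nR_n^*)}{\sqrt{\log n}}$ | $\lim\dfrac{r_n}{\sqrt{\log n}}$ |
|---|---|---|---|---|
| Uniform, Epanechnikov, biweight | $0$ | $2$ | $1.665$ | $0.601$ |
| $\propto e^{-u^4}$ | $\pi/8$ | $1.304$ | $1.030$ | $0.971$ |
| Gaussian | $\pi/4$ | $1.069$ | $0.518$ | $1.930$ |
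| Laplace | $\pi/2$ | $1$ | $0$ | not determined |

The Epanechnikov kernel is the classical optimum among nonnegative symmetric kernels for $r=1$. Once the order is optimized, it has the largest constant in the table. These are asymptotic statements: for the Gaussian kernel, $\rho^{2r}$ doubles only about every five orders, so they say little about the orders $r\le4$ tabulated by Delgado and Vidal-Sanz (2002).

The next example shows what can be achieved at the critical angle $\pi/2$.

**EXAMPLE 2.** Let $d=1$ and $K(u)=e^{-|u|}/2$. Since

$$\mathcal FK(t)=\frac1{1+t^2}=\int_0^\infty\big(1-\cos(x/t)\big)e^{-x}dx,$$

we have $K=LW$, where $\mathcal FW(t)=1-\cos(1/t)$ and $\|W\|_2^2=1/2$. Proposition 1 gives $\|A_rK\|_2^2\sim\frac12\log r$, although the absolute weights add up to $2^r-1$.

By (3), $\psi_r(t)=E\cos(Z_r/t)$. The variable $Z_r$ is distributed as a sum of independent exponential variables with means $1,1/2,\dots,1/r$. Hence

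$$|\psi_r(t)|^2\le\prod_{k=1}^r\big(1+(kt)^{-2}\big)^{-1}.$$

This is at most $1$ everywhere, and at most $2^{-r}$ for $|t|\le1/r$. Let $f$ be standard normal, and take $r=\lceil\log_2n\rceil$ and $H=1/(r\sqrt{\log n})$. Splitting the bias integral at $|t|=\sqrt{\log n}$ gives $B=O(1/n)$. Therefore

$$R_n^*=O\big(n^{-1}(\log n)^{3/2}\log\log n\big).$$

At the normal density, the best *ASI* estimator with the Gaussian or Epanechnikov kernel thus has asymptotic efficiency zero relative to the best one with the Laplace kernel.

The last example shows that the moment requirement in (K) cannot simply be dropped.

**EXAMPLE 3.** Let $K$ be the Fejér kernel on the real line, with $\mathcal FK(t)=(1-|t|)_+$. Proposition 2 gives $\rho_*(K)=2$. However,

$$\mathcal F(A_2K)(t)=2(1-|t|)_+-(1-2|t|)_+$$

is the de la Vallée Poussin trapezoid, which equals one for $|t|\le1/2$. At the standard normal density, the choice $r=2$ and $H=1/(2\sqrt{\log n})$ gives a MISE of $O(n^{-1}\sqrt{\log n})$. So (10) fails for this kernel, which has $\zeta_1=\infty$.

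Theorem 2 concerns a fixed kernel and nonrandom orders and bandwidths, which may depend on $f$. If $\|A_rK\|_2^{1/r}$ does not converge, then under (K) and (F) the theorem identifies the lower limit of $\log(nR_n^*)/\sqrt{\log n}$ but only bounds the upper limit.
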